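# Transshipment with Fixed Replenishment Costs and I.I.D. Demand: Constant-Factor Policies for Any Number of Locations under Symmetric Shipping Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study any number of locations that face random demand, replenish from one supplier at location-dependent fixed and variable costs, and may transship stock. Demand vectors are independent and identically distributed over time, with arbitrary dependence between locations. Transshipments are instantaneous and have symmetric linear costs, and the shortage penalties of two locations differ by at most the cost of shipping between them. For lost sales and zero lead time we construct a policy whose long-run average cost is at most 7 times that of the best nonanticipating policy. It is computed in polynomial time from a list of demand scenarios. We also show that the optimal cost is, within absolute constant factors, the sum of the costs of two classical models: the deterministic dynamic transshipment problem for the mean demand, and the static stochastic transshipment problem. Three separate extensions give the factor 38 for backorders (when backorder rates are at least holding rates), the factor $\ell+6$ for a common lead time $\ell\ge1$, and the factor 71 for a joint replenishment cost (without a bound on the computing time).

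## 1. INTRODUCTION

A firm that stocks an item at several locations has three reasons to move stock between them. A surplus at one location can cover an unexpected shortage at another. One replenishment can be shared by several locations, which saves fixed costs. Finally, stock can wait where holding it is cheap.

The first reason is the subject of the static stochastic transshipment problem. Herer and Tzur [8] identified the other two. They expected these reasons to matter under random demand as well, but isolated them in a deterministic model, which they solved for two locations. A real system is subject to all three at once, and its dynamic program is nonconvex, with one state variable for each location.

Consider a distributor of spare parts with many branches. It must decide which branches deal with the supplier, where the resulting lots are stored, where safety stock is placed, and who helps whom after demand is seen. These decisions appear to be inseparable. The remainder of a large lot is safety stock for the neighbors, and every emergency shipment brings the sender's next fixed cost closer.

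We show that the decisions can be separated at the loss of a constant factor. We assume stationary costs, demand vectors that are independent and identically distributed (i.i.d.) over time, and instantaneous transshipments with symmetric linear costs. We also assume that it never pays to create a shortage at one location in order to relieve another.

For lost sales and zero lead time, let $C^*$ be the optimal long-run average cost. Let $C^D$ be the optimal average cost when demand is replaced by its mean; this is the model of [8] with any number of locations and the option of losing sales. Let $V$ be the value of the one-period stochastic transshipment problem without replenishment costs. We prove that

$$\tfrac16\,(C^D+V)\;\le\;C^*\;\le\;5\,C^D+2V,$$

and we construct a policy of cost at most $7C^*$. The constants do not depend on the number of locations, the cost parameters or the demand distribution. To our knowledge this is the first constant-factor guarantee for a multiperiod stochastic transshipment problem with fixed replenishment costs and an arbitrary number of locations.

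The policy has two parts. A set of depots, chosen from the mean demands alone, orders in multiples of fixed lot sizes. A service stock, chosen without regard to replenishment costs, meets the demand and is restored from the depots every period.

Section 2 reviews related work, and Section 3 defines the model. Section 4 gives the lower bounds and the form of the policy. Section 5 constructs the depots and proves the main theorem. Section 6 treats backorders, lead times and joint replenishment costs, and Section 7 discusses the limits of the results.

## 2. LITERATURE REVIEW

Transshipment after demand is observed, without fixed costs, was studied by Krishnan and Rao [13], Tagaras [24], Robinson [21], and Herer, Tzur, and Yücesan [10]; see Paterson et al. [20] for a survey. With fixed replenishment costs, Herer and Rashit [7] analyze two locations and one period. Axsäter [2] derives a transshipment rule for given batch-ordering policies. Ma, Rossi, and Archibald [16] give dynamic programs and a heuristic for two locations and several periods. For deterministic demand, Herer and Tzur solve the two-location problem in [8], and give an exponential exact algorithm and a heuristic for many locations in [9].

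Constant-factor policies for stochastic systems with fixed costs are known for a single location (Levi et al. [14], Shi et al. [23]). The two closest network results are the following. DeValve and Myles [3] obtain guarantees for base-stock policies on fulfillment networks without fixed costs. Hu [11] obtains constant factors for one-warehouse multiretailer systems with fixed costs and lead times, where stock moves only downstream along a given tree. In our problem the policy must choose both the replenishing and the storing locations, and stock may move in every direction. Location-inventory models such as that of Shen, Coullard, and Daskin [22] also choose locations, but they minimize a cost formula for a prescribed type of policy.

Several of our tools come from elsewhere. Bounding a single location's cost by an order-quantity term and a newsvendor term is in the spirit of Zheng [25] and Gallego [4]. Facility location duals are used for deterministic lot sizing by Levi, Roundy, and Shmoys [15]. The radii and the greedy selection in Section 5 adapt those of Mettu and Plaxton [17], and our shares adapt those of Pál and Tardos [19]. Comparisons with hindsight for facility location under random arrivals appear in Meyerson [18] and Garg et al. [5]. Section 6.3 uses the bound of Arndt, Ascher, and Pruhs [1] for greedy online transportation, which builds on Kalyanasundaram and Pruhs [12]. We prove the versions of these tools that we need.

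## 3. NOTATION AND PRELIMINARIES

Until Section 6, unmet demand is lost and replenishment is immediate. The parameters are:

- $L$: number of locations;
- $D_t=(D_{1t},\dots,D_{Lt})\ge 0$: demand in period $t$, an independent copy of a vector $D$ with finite mean $\mu$;
- $K_i\ge0$: fixed cost of a replenishment at location $i$;
- $c_i\ge0$: replenishment cost per unit at location $i$;
- $h_i>0$: holding cost per unit and period at location $i$;
- $p_i\ge0$: penalty per unit of demand lost at location $i$;
- $c_{ij}\ge0$: direct cost per unit transshipped from $i$ to $j$, with $c_{ii}=0$.

Since shipments can be relayed, we take the $c_{ij}$ to satisfy the triangle inequality. We assume throughout that

$$\text{(A1)}\quad c_{ij}=c_{ji},\qquad\qquad \text{(A2)}\quad |p_i-p_j|\le c_{ij}.$$

Condition (A2) is one of the usual conditions for complete pooling [24], and it holds whenever the penalties are equal. Any vector whose components satisfy the inequalities in (A2) is called *Lipschitz*. Componentwise minima and maxima of Lipschitz vectors are Lipschitz.

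The system starts empty, stock is divisible, and it cannot be discarded. In each period replenishments are made first, and then demand is observed. Transshipments are allowed both before and after this observation. Demand is then met or lost, and holding costs are charged.

A policy may use the entire past and may randomize. Its *average cost* is the upper limit, as $T\to\infty$, of its expected cost in the first $T$ periods divided by $T$. The infimum over all policies is $C^*$. Statements about running time assume rational data, with the distribution of $D$ given as a list of scenarios and probabilities.

For $a\ge0$ define

$$g_{ij}(a)=c_i+\min_k\,(c_{ik}+a h_k+c_{kj}),\qquad e_{ij}=g_{ij}(0)=c_i+c_{ij}.$$

The function $g_{ij}$ is concave and increasing.

**PROPERTY 1:** A unit received at location $i$ and used at location $j$ after $a$ periods incurs variable costs of at least $g_{ij}(a)$.

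To see this, let $k$ be the location with the lowest holding cost that the unit visits, and apply the triangle inequality.

In describing policies it is convenient to permit *emergency purchases*. These deliver stock at once to any location $j$, at cost $p_j$ per unit and with no fixed cost.

**PROPERTY 2:** A policy with emergency purchases can be implemented without them, at no greater cost on every sample path and every horizon.

**PROOF:** Record the emergency units on paper only, and move only the real units. When a paper unit bought at $l$ is assigned to a customer at $j$, lose the sale. This costs $p_j\le p_l+c_{lj}$, which the original policy has already paid for that unit. ∎

For a flow $f=(f_{ij})\ge0$ write $c\cdot f=\sum c_{ij}f_{ij}$ and $(\partial f)_j=\sum_i(f_{ij}-f_{ji})$. A flow that leads from one nonnegative stock vector to another can be carried out at cost at most $c\cdot f$, by dropping its cycles and executing its paths.

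**DEFINITION 1:** For a vector $x\in\mathbb R^L$ of surpluses and shortages, let

$$N(x)=\min\{\,c\cdot f+h\cdot y^++p\cdot y^-:\ f\ge0,\ y=x+\partial f\,\}.$$

The value of the *static problem* is $V=\min_{S\ge0}E\,N(S-D)$.

The function $N$ is subadditive and positively homogeneous, hence convex. The minimum defining $V$ is attained because $h>0$. Among the optimal flows for $N(x)$ we always take one with the smallest $\sum f_{ij}$.

**PROPERTY 3:** If $x=S-d$ with $S,d\ge0$, then $y^-\le d$.

**PROOF:** Suppose that $y_j<0$ and $f_{jk}>0$. Reducing $f_{jk}$ by a small $\varepsilon$ changes the cost by at most $\varepsilon(p_k-p_j-c_{jk})\le0$, contrary to the choice of $f$. Hence a location with $y_j<0$ sends nothing, and $y_j\ge S_j-d_j\ge-d_j$. ∎

## 4. SOLUTION FRAMEWORK

We first bound the cost of every policy from below. We then reduce the construction of a good policy to the construction of a cheap source of supply.

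**THEOREM 1:** Suppose that numbers $0\le\alpha_j\le p_j$ satisfy

$$\sum_j\mu_j\sum_{a=0}^{\infty}\big(\alpha_j-g_{ij}(a)\big)^+\le K_i\qquad\text{for every } i. \tag{1}$$

Then every policy has expected cost at least $T\max(\mu\cdot\alpha,\,V)$ in the first $T$ periods.

**PROOF:** The stock $x_t\ge0$ just before $D_t$ is observed is independent of $D_t$. The remaining costs of period $t$ are at least $N(x_t-D_t)$, whose expectation is at least $V$.

For the other bound, let $Y_{is}$ be the indicator of a receipt at location $i$ in period $s$. Trace each unit sold back to its receipt. The part of $D_{jt}$ that is met from receipt $(i,s)$ is at most $Y_{is}D_{jt}$, and each of its units costs at least $g_{ij}(t-s)$. Each lost unit costs $p_j\ge\alpha_j$. Therefore, on every sample path,

$$\sum_{t\le T}\sum_j\alpha_jD_{jt}\le(\text{all nonfixed costs})+\sum_{i}\sum_{s\le T}Y_{is}\sum_{t=s}^T\sum_jD_{jt}\big(\alpha_j-g_{ij}(t-s)\big)^+ .$$

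The indicator $Y_{is}$ is independent of $D_t$ for $t\ge s$. By (1), the last term has expectation at most $\sum_{i,s}K_i\,EY_{is}$, which is the expected fixed cost. ∎

**DEFINITION 2:** A *request* $u_{jt}\ge0$ is a quantity to be handed over at location $j$ at the start of period $t$. A *source* is a rule that fills requests as they arrive, and replenishes only in periods in which it receives a request. It has *standing cost* $H$ and *prices* $P_j$ if there is a constant $A$ such that, for every sequence of requests and every $T$, its cost in the first $T$ periods is at most

$$A+TH+\sum_{t\le T}\sum_jP_ju_{jt}.$$

No probabilistic assumption is made about the requests. This is what allows the two parts of the policy to be designed separately.

Sources are combined by sending each request to the source with the lowest price. The standing costs add, and the prices are the minima. We use three kinds of source.

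- *Emergency purchases* have standing cost 0 and prices $p_j$.
- A *direct source* at $i$ orders exactly the requested amount and ships it. It has standing cost $K_i$ and prices $e_{ij}$.
- A *depot* $(i,k,Q)$ fills requests from a stock at location $k$. When a period's requests exceed this stock, it orders the smallest sufficient multiple of $Q$ at location $i$ and moves it to $k$.

**PROPERTY 4:** The depot $(i,k,Q)$ has standing cost $h_kQ$ and prices $K_i/Q+e_{ik}+c_{kj}$.

**PROOF:** Its stock at the end of each period is below $Q$. After requests totaling $U$, it has therefore bought at most $U+Q$ units, in at most $U/Q+1$ replenishments. ∎

**THEOREM 2:** Given a source with standing cost $H$ and finite prices $P$, there is a policy whose expected cost in the first $T$ periods is at most $T(H+\mu\cdot P+2V)$ plus a constant independent of $T$.

**PROOF:** Let $S$ solve the static problem, and request $S$ in period 1. We call this the *service stock*.

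In period $t$, carry out the optimal flow $f$ for $N(S-D_t)$, lose $y^-$, and hold $y^+$. At the start of period $t+1$, request $u=D_t-y^-$ and reverse the flow $f$. By Property 3 we have $0\le u\le D_t$. The service stock becomes

$$y^++D_t-y^--\partial f=S,$$

so the step can be repeated.

By (A1) the reversal costs at most $c\cdot f\le N(S-D_t)$. The service stock thus costs at most $2V$ per period in expectation. Apart from a constant, the source costs at most $H+\mu\cdot P$ per period in expectation. ∎

## 5. THE SOLUTION TO THE STOCHASTIC PROBLEM

It remains to find a solution $\alpha$ of (1) and a source for which $H+\mu\cdot P\le5\,\mu\cdot\alpha$.

### 5.1. Determining the Depots

We give the construction in a form that also serves for backorders. Its input consists of nonnegative *caps* $b_j=b_j(D)$, which may depend on the demand vector, and one of two sequences of *weights*:

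$$\text{(I)}\quad \omega_a=1\ \ (a\ge0),\qquad\qquad \text{(II)}\quad \omega_0=0,\ \ \omega_a=4\ \ (a\ge1).$$

For lost sales we will use $b_j=p_j$ and weights (I). Let

$$\Phi_i(R)=\sum_{a=0}^\infty\omega_a\,E\sum_jD_j\big(\min(R,b_j)-g_{ij}(a)\big)^+ .$$

This function is finite, continuous and nondecreasing, and $\Phi_i(0)=0$.

**DEFINITION 3:** The *radius* of location $i$ is $R_i=\sup\{R\ge0:\Phi_i(R)\le K_i\}$, which may be infinite. Its *ball* is $B_i=\{j:e_{ij}<R_i\}$. The *shares* $\alpha_j$ and their total $\Lambda$ are given by

$$\beta_j=\min_i\max(R_i,e_{ij}),\qquad \alpha_j=\min(b_j,\beta_j),\qquad \Lambda=E\sum_jD_j\alpha_j .$$

If $\alpha_j>g_{ij}(a)$, then $\alpha_j>e_{ij}$, and hence $\alpha_j\le\min(R_i,b_j)$. Using monotone convergence when $R_i=\infty$, we obtain

$$\sum_{a=0}^\infty\omega_a\,E\sum_jD_j\big(\alpha_j-g_{ij}(a)\big)^+\le K_i\qquad\text{for every }i. \tag{2}$$

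An optimal policy may spread one replenishment over many storage locations. The next property shows that a single one suffices for our purpose. It is the location at which a unit can wait longest before its accumulated cost reaches the radius.

**PROPERTY 5:** If $R_i<\infty$, there is a direct source or a depot with prices at most $e_{ij}+2R_i$ and standing cost at most

$$W_i=E\sum_{j\in B_i}D_j\big(\min(R_i,b_j)-e_{ij}\big)^+ .$$

**PROOF:** If $K_i=0$, use the direct source at $i$. Otherwise $\Phi_i(R_i)=K_i>0$, so $R_i>c_i$. Let $k$ attain

$$\tau=\max_k\,(R_i-e_{ik})/h_k>0 .$$

Then $g_{ij}(\tau)\ge R_i$ for all $j$. Since $g_{ij}$ is concave and increasing, every $r\le R_i$ satisfies

$$\big(r-g_{ij}(a)\big)^+\le(1-a/\tau)^+\,(r-e_{ij})^+ .$$

It follows that $K_i\le W_i\sum_a\omega_a(1-a/\tau)^+$.

The sum $\sum_{a\ge1}(1-a/\tau)^+$ is at most $\tau/2$, and it vanishes when $\tau\le1$. For both sequences of weights we conclude that $K_i\le\max(1,2\tau)\,W_i$.

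If $2\tau\le1$, the direct source at $i$ has the required costs. Otherwise use the depot $(i,k,Q)$ with $Q=K_i/(2\tau h_k)$. Its standing cost is $K_i/(2\tau)\le W_i$. Its price at $j$ is

$$2\tau h_k+e_{ik}+c_{kj}=2R_i-e_{ik}+c_{kj}\le2R_i+c_{ij}\le 2R_i+e_{ij}. \qquad ∎$$

We now select which of these sources to operate.

**Algorithm**

STEP 1: Compute the radii, and set $P_j=\infty$ for all $j$.

STEP 2: Examine the locations of finite radius in nondecreasing order of $R_i$. If $P_j\ge3R_i$ for all $j\in B_i$, select $i$ and replace every $P_j$ by $\min(P_j,\,e_{ij}+2R_i)$.

STEP 3: For each selected $i$, operate the source of Property 5.

Together the selected sources have prices $P$ and standing cost $H=\sum_{i\text{ selected}}W_i$. At every stage $P$ is either Lipschitz or identically infinite.

**THEOREM 3:** The output of the algorithm satisfies

$$H+E\sum_jD_j\min(P_j,3b_j)\le5\Lambda .$$

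**PROOF:** We establish three facts.

(a) *The selected balls are disjoint.* Once $i$ is selected, $P_j<3R_i$ on $B_i$. A later location has a radius at least $R_i$, so it is rejected if its ball meets $B_i$.

(b) *Once $i$ has been examined, $P_j\le e_{ij}+4R_i$ for every $j$.* This is clear if $i$ is selected. Otherwise some $l\in B_i$ has $P_l<3R_i$, and $P_j\le P_l+c_{li}+c_{ij}\le4R_i+e_{ij}$. In particular, $P_j\le5\beta_j$ as soon as a location attaining a finite $\beta_j$ has been examined.

(c) *If $i$ is selected and $j\in B_i$, then $3R_i\le5\beta_j$.* This is clear if $\beta_j\ge R_i$. Otherwise the location attaining $\beta_j$ has a radius smaller than $R_i$ and was examined earlier. When $i$ was selected, we therefore had $3R_i\le P_j\le5\beta_j$.

Now fix the demand vector and consider the coefficient of $D_j$ on the left side, with $H$ expanded by the definition of $W_i$. If $j$ lies in no selected ball, the coefficient is $\min(P_j,3b_j)$, which is at most $5\alpha_j$ by (b). Otherwise, by (a), $j$ lies in exactly one selected ball $B_i$. The coefficient is then

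$$\big(\min(R_i,b_j)-e_{ij}\big)^++\min(P_j,3b_j)\le\min(3R_i,4b_j)\le5\alpha_j ,$$

where we used $P_j\le e_{ij}+2R_i$ and (c). ∎

### 5.2. The Guarantee and Its Computation

Take $b_j=p_j$ and weights (I). The shares are then constants that depend on the demand only through $\mu$, and (2) becomes (1). Add emergency purchases to the selected sources. The resulting prices $\bar P_j=\min(P_j,p_j)$ are Lipschitz, and Theorem 3 gives

$$H+\mu\cdot\bar P\le5\Lambda . \tag{3}$$

**THEOREM 4:** Consider the lost-sales model with i.i.d. demand vectors and zero lead time, under (A1) and (A2). The policy of Theorem 2, supplied by the source above, has average cost at most $5\Lambda+2V\le7C^*$. It can be computed in polynomial time from a list of scenarios. Moreover, if $C^D$ is the optimal average cost for the deterministic demand $D_t=\mu$, then

$$\tfrac16(C^D+V)\le C^*\le5C^D+2V .$$

**PROOF:** Theorem 1 gives $C^*\ge\max(\Lambda,V)$. Theorem 2 and (3) give the upper bound $5\Lambda+2V$.

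The deterministic instance has the same $\Lambda$, and its static value is 0. The same two bounds therefore yield $\Lambda\le C^D\le5\Lambda$, and the displayed inequalities follow.

As to computation, the static problem is a linear program with one flow for each scenario. The function $g_{ij}$ is the minimum of $L$ linear functions, so $\Phi_i(R)$ is a sum of at most $L^2$ arithmetic series. The function $\Phi_i$ is piecewise linear and is constant beyond the largest cap. Its breakpoints are multiples of $1/\Delta$, where $\Delta$ is a common denominator of the costs and caps. Bisection over these multiples, followed by interpolation, finds $R_i$ exactly in polynomial time. The remaining steps are immediate. ∎

Theorems 1 and 2 hold for every $T$. The factor 7 is therefore also valid over every finite horizon, apart from a start-up cost that does not depend on the horizon.

**OBSERVATION 1:** Unless P = NP, the value $C^*$ has no polynomial-time approximation scheme.

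Indeed, take an instance of metric uncapacitated facility location, which is MAX SNP-hard (Guha and Khuller [6]). Make each facility a location without demand, with $K_i$ equal to its opening cost. Make each client a location with demand 1 in every period. Put $c_i=0$, and let all $h_i$, all $p_i$ and the clients' $K_i$ equal one number that exceeds the optimum and all distances. A period's fixed costs, plus the costs traced to that period's demand, are then at least the facility location optimum. Repeating an optimal facility location solution attains this value.

## 6. EXTENSIONS TO THE MODEL

We treat three extensions, each separately. Demand vectors remain i.i.d., and (A1) and (A2) remain in force.

### 6.1. Backorders

Suppose that unmet demand at location $j$ waits, at cost $p_j\ge h_j$ per unit and period. Emergency purchases are no longer available. The proof of Theorem 1 also fails, because a replenishment can now react to the demand that it serves. We replace it by a bound that holds even when all demands are known in advance.

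Let $Z_T$ be the minimum cost in periods $1,\dots,T$ for the realized demands, where backorders may remain at the end. Put $C^H=\liminf_T EZ_T/T$. Clearly $C^H\le C^*$.

The caps will reflect the option of replenishing especially for one period's demand. For a demand vector $d\neq0$ define

$$r_i(d)=\sup\Big\{r:\sum_jd_j(r-e_{ij})^+\le K_i\Big\},\qquad b_j(d)=\min_i\max\big(r_i(d),e_{ij}\big),$$

and let $b_j(0)=0$. Run the algorithm with these caps and weights (II). In this subsection $\alpha$, $\Lambda$, $H$ and $P$ refer to that run. The argument leading to (2), and (2) itself, give for every $i$ and $d$

$$\sum_jd_j\big(\alpha_j(d)-e_{ij}\big)^+\le K_i, \tag{4}$$

$$\sum_{a\ge1}E\sum_jD_j\big(\alpha_j(D)-g_{ij}(a)\big)^+\le K_i/4. \tag{5}$$

By (4), $\Lambda$ is finite.

**PROPERTY 6:** A request vector $d$ can be filled by one-time replenishments and by the selected sources, charged at their prices, at a cost of at most $\sum_jd_j\min(P_j,3b_j(d))$.

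**PROOF:** Let $d\ne0$, and start from $P'=P$. Examine the locations in nondecreasing order of $r_i=r_i(d)$. Replenish at $i$ if $P'_j\ge r_i$ for all $j$ in $B'_i=\{j:e_{ij}<r_i\}$, and in that case replace every $P'_j$ by $\min(P'_j,e_{ij})$. At the end, serve each $j$ at price $P'_j$.

As in Theorem 3, the chosen sets $B'_i$ are disjoint. If $i$ is rejected, some $l\in B'_i$ has $P'_l<r_i$. Hence $P'_j\le e_{ij}+2r_i$ for all $j$ once $i$ has been examined. The final prices thus satisfy $P'_j\le\min(P_j,3b_j(d))$.

Pay for a chosen $i$ by charging $r_i-e_{ij}$ to each unit requested at $j\in B'_i$. These charges total $K_i$, and such a unit pays at most $r_i$ in all. When $i$ was chosen we had $r_i\le P'_j\le P_j$. If $b_j(d)<r_i$, the location attaining $b_j(d)$ had already been examined, so we also had $r_i\le P'_j\le3b_j(d)$. In all cases $r_i\le\min(P_j,3b_j(d))$. ∎

**THEOREM 5:** If $p_j\ge h_j$ for all $j$, then $C^H\ge\frac3{20}\Lambda$.

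**PROOF:** On the nodes $(j,t)$, $1\le t\le T$, define

$$\rho\big((j,t),(l,t')\big)=\min_k\big(c_{jk}+|t-t'|h_k+c_{kl}\big).$$

This is the shortest path distance in the undirected network of inventory and transshipment arcs, so it satisfies the triangle inequality.

A unit of demand at $(j,t)$ that is met from a receipt at $(i,s)$ costs at least

$$g_{ij}(|t-s|)=c_i+\rho\big((i,s),(j,t)\big).$$

For $s\le t$ this follows from Property 1. For $s>t$ the unit costs at least $e_{ij}+(s-t)p_j$, and $p_j\ge h_j$.

For a node $v=(j,t)$, write $D_v=D_{jt}$ and $\alpha_v=\alpha_j(D_t)$, and let $I_v=\{i:e_{ij}<\alpha_v/5\}$. If $I_v$ is empty, call $v$ *good*. Otherwise let $i(v)$ be a member of $I_v$ with the smallest fixed cost, and call $v$ good if

$$\sum_{t'\ne t}\sum_lD_{lt'}\Big(\alpha_l(D_{t'})-g_{i(v),l}(|t'-t|)\Big)^+\le2K_{i(v)} . \tag{6}$$

The location $i(v)$ is determined by $D_t$. Given $D_t$, the left side of (6) has expectation at most $K_{i(v)}/2$, by independence and (5). By Markov's inequality, $v$ is good with conditional probability at least $3/4$. Put $z_v=\alpha_v/5$ for good nodes and $z_v=0$ for the others.

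Fix $(i,s)$, and write $\gamma_w=g_{il}(|t'-s|)$ for $w=(l,t')$. We claim that on every sample path

$$\sum_wD_w(z_w-\gamma_w)^+\le K_i . \tag{7}$$

Let $U=\{w:z_w>\gamma_w\}$, which we may assume to be nonempty. Choose $v=(j,t)\in U$ with the smallest share. Then $v$ is good, and $e_{ij}\le\gamma_v<\alpha_v/5$. Hence $i\in I_v$ and $K_{i(v)}\le K_i$.

For $w=(l,t')\in U$, the triangle inequality and the choice of $v$ give

$$g_{i(v),l}(|t'-t|)\le e_{i(v),j}+\gamma_v+\gamma_w\le\tfrac25\alpha_w+\gamma_w .$$

Therefore

$$3(z_w-\gamma_w)\le\tfrac35\alpha_w-\gamma_w\le\alpha_w-g_{i(v),l}(|t'-t|).$$

Multiply by $D_w$ and sum over $U$. On the right, the nodes of period $t$ contribute at most $K_{i(v)}$ by (4). The other nodes contribute at most $2K_{i(v)}$ by (6). This proves (7).

A unit demanded at $(j,t)$ and never delivered costs $p_j(T-t+1)$. Tracing units as in Theorem 1, and applying (7) to each replenishment of an optimal plan, we obtain

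$$Z_T\ge\sum_{j,t}D_{jt}\min\big(z_{(j,t)},\,p_j(T-t+1)\big).$$

Taking expectations,

$$EZ_T\ge\frac34\sum_{m=1}^TE\sum_jD_j\min\big(\alpha_j(D)/5,\;p_jm\big).$$

The $m$th term of this sum increases to $\Lambda/5$, and the theorem follows. ∎

**THEOREM 6:** With backorders, zero lead time and $p_j\ge h_j$ for all $j$, there is a policy of average cost at most $\frac{100}3C^H+2V\le38\,C^*$. It can be computed in polynomial time from a list of scenarios.

**PROOF:** Operate the service stock as in Theorem 2, but backorder $y^-$ instead of losing it. In period $t+1$, request all of $D_t$, fill this request by Property 6, clear the backorders, and reverse the flow. The service stock returns to $S$. By Theorems 3 and 5, the average cost is at most

$$5\Lambda+2V\le\tfrac{100}3C^H+2V .$$

The caps are computed scenario by scenario, and the rest of the computation is as in Theorem 4.

It remains to show that $V\le2C^*$. Under any policy, period $t$ costs at least $N(x_t-D_t)$, where the net inventory $x_t$ is independent of $D_t$ but may have negative components. It therefore suffices to prove that $V\le2E\,N(x-D)$ for every $x\in\mathbb R^L$.

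Let $(f,y)$ attain $N(x-\mu)$, and put $S'=\mu+y^+\ge0$. Then $S'-x=y^-+\partial f$. Reversing $f$, and using $h\le p$ and Jensen's inequality, we get

$$N(S'-x)\le c\cdot f+h\cdot y^-\le N(x-\mu)\le E\,N(x-D).$$

By subadditivity, $V\le E\,N(S'-D)\le2E\,N(x-D)$. ∎

The same argument bounds the value of the advance knowledge of demand that is assumed in [8].

**COROLLARY 1:** Suppose that demand vectors are i.i.d., (A1) holds, shortages are forbidden, and $D_t$ is revealed just before the replenishments of period $t$. There is a policy that knows only the distribution of future demand and has average cost at most $100/3$ times the expected cost per period, in the long run, of the optimal deterministic plan for the realized demands.

**PROOF:** Fill $D_t$ at once by Property 6, at average cost at most $5\Lambda$. Apply Theorem 5 with all $p_j=\max_ih_i$, and note that a plan without shortages costs at least $Z_T$. ∎

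### 6.2. Replenishment Lead Times

We return to lost sales and to the source of Section 5.2. Suppose that every replenishment takes $\ell\ge1$ periods and is paid for on receipt. Transshipments remain instantaneous. Let $C^*_\ell$ be the optimal average cost, and let $C^0_\ell$ be the optimum when all $K_i$ and $c_i$ are zero.

**THEOREM 7:** In this model, any policy $\pi$ with average cost $C^0(\pi)$ in the problem without replenishment costs can be converted into a policy of average cost at most $5\Lambda+2C^0(\pi)$. Consequently, for every $\ell$,

$$\tfrac16(C^D+C^0_\ell)\le C^*_\ell\le5C^D+2C^0_\ell .$$

A policy of average cost at most $(\ell+6)C^*_\ell$ can be computed in polynomial time from a list of scenarios.

**PROOF:** The proof of Theorem 1 still applies, so $C^*_\ell\ge\max(\Lambda,V,C^0_\ell)$.

Assume that $C^0(\pi)$ is finite, and treat the orders of $\pi$ as requests to the source. They are known $\ell$ periods before they are due, so the source can place its own orders in time.

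A unit requested at $l$ and sold at $j$ has price $\bar P_l\le\bar P_j+c_{lj}$, and $\pi$ itself pays at least $c_{lj}$ for that unit. Sales do not exceed demand. Hence, by (3), the expected cost of the source in the first $T$ periods is at most

$$A+5\Lambda T+(\text{expected cost of }\pi\text{ in these periods})+J_T\max_j\bar P_j,$$

where $J_T$ is the expected total stock of $\pi$ at the end of period $T$.

We have $J_{T+a}\ge J_T-a\sum_j\mu_j$. If $J_T\ge\varepsilon T$ for infinitely many $T$, the holding cost of $\pi$ up to period $2T$ would be of order at least $T^2$ for those $T$. This contradicts the finiteness of $C^0(\pi)$. So $J_T=o(T)$, which proves the first claim. The displayed inequalities follow from $\Lambda\le C^D\le5\Lambda$.

For the last claim, keep $\ell+1$ copies of the service stock $S$ and use them in rotation. The request created in period $t$ is announced in period $t+1$ and delivered in period $t+\ell+1$, when that copy is next used. Its flow is paid for twice, and its leftover is held $\ell+1\ge2$ times. The average cost is therefore at most $5\Lambda+(\ell+1)V$. ∎

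In particular, any policy within a factor $\kappa$ of optimal for the problem without replenishment costs yields one within a factor $5+2\kappa$ for the problem with them.

### 6.3. Joint Replenishment Costs

Consider lost sales and zero lead time, with an additional cost $K_0>0$ in every period in which some location replenishes. For two locations this covers the cost structure of [8] in its expected range $\max(K_1,K_2)\le K_{12}\le K_1+K_2$. We assume $p\cdot\mu>0$, since otherwise never replenishing costs nothing.

We place a *reserve* between the source and the service stock, so that the source is called only occasionally. Let $M(X,d)$ be the least cost of meeting $d$ from stock $X$ by transshipments and emergency purchases, with no charge for leftovers. This function is positively homogeneous in $(X,d)$, nonincreasing in $X$, and nondecreasing in $d$.

The *greedy rule* fills each requested unit by the cheapest option still available, either a reserve unit or an emergency purchase. The next property is the bound of Arndt, Ascher, and Pruhs [1] for tripled capacities. We give a proof that allows divisible stock and emergency purchases.

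**PROPERTY 7:** Starting from stock $3X$, the greedy rule fills any sequence of requests with total $u$ at cost at most $3M(X,u)$.

**PROOF:** Let $\delta_j$ be the cost of the cheapest option at $j$ after all requests have been filled. The vector $\delta$ is Lipschitz, and $\delta\le p$. Each unit requested at $j$ was filled at cost at most $\delta_j$, so the total cost is at most $u\cdot\delta$.

We have $\delta_k=0$ unless location $k$ is exhausted. A unit sent from $k$ to $j$ satisfies $\delta_k\le c_{kj}+\delta_j\le2\delta_j$. Hence $3X\cdot\delta\le2u\cdot\delta$.

Apply $\delta_j\le c_{kj}+\delta_k$ and $\delta_j\le p_j$ to an optimal solution for $M(X,u)$. This gives

$$u\cdot\delta\le M(X,u)+X\cdot\delta\le M(X,u)+\tfrac23u\cdot\delta. \qquad ∎$$

Let $\eta_l(n)=\min_k(c_{lk}+nh_k)$, and let $D^{(n)}$ be the total demand of $n$ periods. Define $F(0)=0$ and, for $n\ge1$,

$$F(n)=\min_{X\ge0}\Big\{\eta(n)\cdot X+E\min_{0\le z\le1}\big[K_0z+M\big(X,(1-z)D^{(n)}\big)\big]\Big\}.$$

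This is a two-stage stochastic linear program, and $F(n)\le K_0$. We make no claim about the time needed to solve it.

**PROPERTY 8:** For every $n\ge1$, we have $C^*\ge F(n)/(2n)$.

**PROOF:** Consider $2n$ consecutive periods, and condition on the history up to the end of the first $n$. If these contain a replenishment, they cost at least $K_0\ge F(n)$.

Otherwise, let $X$ be the stock at their end. Each of its units has been held $n$ times, so the first half has cost at least $\eta(n)\cdot X$. The second half costs at least $\min(K_0,M(X,D^{(n)}))$, where $D^{(n)}$ is independent of the history. In both cases the conditional expected cost of the $2n$ periods is at least $F(n)$. ∎

**THEOREM 8:** With lost sales, zero lead time and a joint replenishment cost, the policy constructed below has average cost at most $71\,C^*$.

**PROOF:** Suppose that $F(n)\le K_0/4$. Let $X$ attain $F(n)$, with $X=0$ if $n=0$, and write $\eta(n)\cdot X=\theta K_0$. By Markov's inequality, the inner minimum in $F(n)$ is at most $K_0/2$ with probability at least $\frac12+2\theta$. On this event the minimizing $z$ is at most $1/2$, and

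$$M(2X,D^{(n)})\le\frac{M\big(X,(1-z)D^{(n)}\big)}{1-z}\le\frac{(1/2-z)K_0}{1-z}\le\frac{K_0}2 . \tag{8}$$

This cannot hold for arbitrarily large $n$, since $X$ would tend to 0 while $p\cdot D^{(n)}$ tends to infinity. So let $n\ge0$ be the least integer with $F(n+1)>K_0/4$. Then $F(n)\le K_0/4$, and Property 8 gives $K_0/(n+1)\le8C^*$.

Let $k(l)$ attain $\eta_l(n)$, and obtain $X'$ from $X$ by moving each $X_l$ to $k(l)$. The reserve is $6X'$. The service stock operates as in Theorem 2, and its requests are filled in cycles as follows.

- In the first period $s$ of a cycle, the source of Section 5.2 fills the current request and restores the reserve. For each reserve unit that was sent from $k$ to $j$, one unit is requested at $j$ and shipped back to $k$. The initial reserve is a one-time request.
- In the other periods of the cycle, requests are filled by the greedy rule.
- The next cycle starts in the first period $t>s$ for which $t=s+n+1$ or $M(2X,D_s+\dots+D_{t-1})>K_0/2$.

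The cycle lengths are i.i.d. By (8), their mean is at least $(\frac12+2\theta)(n+1)$.

Each request is at most the preceding period's demand. The total $u$ filled greedily in a cycle therefore has $M(2X,u)\le K_0/2$. By Property 7, filling it costs at most

$$3M(2X',u)\le\tfrac32K_0+6\sum_lX_lc_{l,k(l)} .$$

Shipping units back costs no more than this. Holding the reserve during a cycle costs at most $6(n+1)\sum_lX_lh_{k(l)}\le12n\sum_lX_lh_{k(l)}$.

The source replenishes only in the first period of a cycle. Including the joint cost, a cycle thus costs at most

$$4K_0+12\,\eta(n)\cdot X=(4+12\theta)K_0\le8\big(\tfrac12+2\theta\big)K_0 .$$

By the elementary renewal theorem, these costs average at most $8K_0/(n+1)\le64C^*$ per period.

Apart from the initial stocks, the cumulative requests to the source at each location do not exceed the cumulative demand there. The source and the service stock therefore add at most $5\Lambda+2V$. This is at most $7C^*$, because Theorem 1 remains valid when a joint cost is added. ∎

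## 7. DISCUSSION AND CONCLUSIONS

Each reason for transshipment has its own place in the policy. Fixed costs are shared through the selection of the replenishing locations. Differences in holding costs determine where each depot keeps its lot. Risk is pooled through the service stock. In the lost-sales model the first two decisions need only the mean demand, and the third needs no replenishment costs. The deterministic model of Herer and Tzur and the static stochastic model thus account together for the optimal cost, up to a constant factor.

Two examples show that this additive description fails if (A2) or the stationarity of demand is dropped.

**EXAMPLE 1:** Take two locations with $c_{12}=c_i=0$, $h_i=K_i=1$, $p_1=1/\varepsilon$ and $p_2=0$. Let $D=(1,0)$ with probability $\varepsilon$, and $D=(0,1)$ otherwise. Then $V=0$ and $C^D=O(\sqrt\varepsilon)$. A period without a replenishment that starts with total stock $x$ accounts for a holding cost $x$ in the preceding period and an expected penalty of at least $(1-x)^+$. Hence $C^*\ge1$.

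**EXAMPLE 2:** Take one location with $h=K=1$, no variable replenishment cost, and $T=n^n$ periods. For $m=1,\dots,n$, the demand in period $t_m=T-n^{n-m}+1$ is $q_m=n^{m-n-1}$ with probability $\varepsilon$, independently. There is no other demand. Let $\varepsilon$ be small and let $p=T/\varepsilon$.

The mean demand can be met at total cost at most 2. Without fixed costs, raising the stock to $q_m$ in period $t_m$ costs at most 1 in total. With fixed costs, each interval $(t_{m-1},t_m]$ either contains a replenishment or accounts for holding and expected shortage costs of at least $q_m(t_m-t_{m-1})=1-1/n$. The optimal cost is therefore at least $n-2$.

These examples do not exclude constant-factor policies of a different form. Finding such policies for demand distributions that change over time is left open, as is the inclusion of fixed transshipment costs. We do not claim that our constants are tight. By Theorem 7, a polynomial-time guarantee independent of the lead time now requires only such a guarantee for the problem without replenishment costs.
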